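# Balanced Order Partitioning in Arbitrary Stores for Baskets Drawn from a Topic Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An online shopping service must divide multi-item orders among its pickers without splitting any order. Balancing the pickers' work is related to the densest subgraph problem, and the known worst-case approximation factors are polynomial. We obtain logarithmic factors, in every metric, when baskets follow a topic model with few topics. Suppose each item is drawn independently from one of $T$ unknown distributions, while an adversary chooses the store, the order sizes, and the topic of every item. Let $n$ bound the numbers of locations, orders, and pickers. With probability $1-1/n$ over the orders, our polynomial-time algorithm approximates the longest tour within $O(T\log n)$. Under the same assumptions, it approximates the total length of capacitated tours from a depot within $O(T\log^2 n)$. The algorithm never learns the topics, and both results extend to weakly dependent items.

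## CCS CONCEPTS

• **Theory of computation** → Routing and network design problems; Rounding techniques.

## KEYWORDS

Order batching; Min-max vehicle routing; Semi-random models

## 1 INTRODUCTION

A store that fills online orders has to share them among its pickers. All items of an order go to one picker, who walks a single tour through the items of all her orders. Gollapudi, Kumar, Panigrahi, and Panigrahy [13] formalized this task. They gave a 4-approximation for the total walking distance when there is no upper limit on a picker's load.

They left two ways of balancing the work without a guarantee. One is to minimize the **longest** of $k$ tours, which determines when picking ends. The other is to minimize the total length under a **capacity** on each tour, which is the classical order batching problem of warehouse logistics. They traced the difficulty to densest $k$-subgraph, and they closed by asking for a provable algorithm that balances tour lengths.

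The connection with dense subgraphs relies on adversarial baskets. Statistical models of shopping data have more structure. They explain baskets through a limited number of hidden *topics*, such as dairy or cleaning supplies, each with its own distribution over products [6, 16]. We ask whether this structure suffices for balancing, with no assumption on the layout of the store.

**Our work.** We show that it does. Let an adversary pick the metric, $T$ distributions over locations, the size of each order, and the topic of each item. The items are then drawn independently from their topics. Our algorithm sees only the resulting instance. With probability $1-1/n$, where $n$ bounds the numbers of locations, orders, and pickers, it achieves

* an $O(T\log n)$-approximation for the longest tour, with a common depot or with arbitrary starting locations;
* an $O(T\log^2 n)$-approximation for the total length of capacitated tours from a depot.

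The comparison is with the optimum of the realized instance, and the factors do not depend on the order sizes. Baskets may be strongly correlated through their topics. Further dependence of strength $\varphi$ (Section 3.2) costs a factor $\varphi$. These are semi-random guarantees, and we claim no improvement for worst-case baskets.

The algorithm rounds a linear program (LP) that measures orders in bits. A location near a tree $2^b$ times as long as a tour costs $b$ bits, since that many bits identify the part of the tree it needs. With $k$ pickers, an order can afford about $\log k$ bits. The LP chooses trees at every distance scale so that orders exceed this allowance as little as possible.

The main difficulty is that this LP is not a relaxation of the problem. We prove that under a topic model it behaves like one. If orders exceed their allowance substantially, then no short tours can serve them, even tours chosen after seeing the orders.

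## 2 RELATED WORK

With one item per order, our problems are min-max and capacitated vehicle routing, which have constant-factor approximations (see [3, 15]). With two items per order, the capacitated problem is closely related to non-preemptive dial-a-ride [7, 14]. For that problem, Zhao and Xiao [20] recently obtained the factor $O(n^{1/4}\log^{12}n)$ on $n$ locations.

For $m$ orders of any size, tree embedding [10] and submodular load balancing [19] give a factor of $\tilde O(\sqrt m)$ for the longest tour from a depot. Already on a star, choosing the cheapest single batch with a given number of orders is the minimum $k$-union problem. Its $O(m^{1/4+\varepsilon})$-approximation is tight under a hypergraph dense-versus-random conjecture [8].

Order batching is NP-hard [11], and its literature consists largely of heuristics, exact methods, and evaluations of fixed policies (see [9]). Lorenz, Otto, and Gendreau [17] prove that reoptimization is asymptotically optimal for random arrivals in a fixed warehouse. Their policy solves the offline batching problem exactly as a subroutine.

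The closest probabilistic result we know is due to Alistarh, Iglesias, and Vojnović [2]. They study min-max hypergraph partitioning, which is the longest-tour problem on a unit star, and give conditions under which a greedy rule recovers hidden clusters. We allow every metric and need no separation between topics. To our knowledge, no polylogarithmic guarantee was known in general metrics even for $T=1$.

Several of our tools are borrowed. Assigning a request by the tuple of pieces it touches is familiar from dial-a-ride [7] and parallel joins [1]. Lemma 5.1 uses moat packing [12], and Lemma 5.3 uses Bird's cost allocation for spanning trees [4]. The telescoping of ball sizes in Lemma 5.4 follows [10]. Averaging over a prior in Lemma 5.5 is the PAC-Bayes device [18].

## 3 PRELIMINARIES

### 3.1 Background and problem formulation

The store is a finite metric space $(V,d)$ with a depot $o$. An *order* is a nonempty set $X\subseteq V$. A *tour* is a closed walk through $o$, and it can serve any order whose locations it visits. Every order must be assigned to one tour. We consider two objectives.

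* **Max objective.** Use at most $k$ tours and minimize the longest one.
* **Capacitated sum objective.** Each order has a volume $q_X\in(0,1]$. Use any number of tours, each carrying volume at most 1, and minimize their total length.

Volumes can express a limit on either orders or items per tour. We do not impose the lower bound on items per tour that appears in [13].

Let $n\ge2$ be the least power of two that is at least $|V|$, $k$, and the number of orders. Logarithms are binary, and $t_+=\max(t,0)$. We write $B(v,r)$ for a closed ball and $N_r(Z)$ for the points within distance $r$ of a vertex of $Z$.

Let $\mathrm{mst}(X)$ be the length of a minimum spanning tree (MST) of $X\cup\{o\}$. An *$r$-net* of $S$ is a maximal subset of $S\cup\{o\}$ that contains $o$ and has all pairwise distances greater than $r$. Every point of $S$ is within $r$ of the net.

We route a *batch* of orders by doubling the MST of its locations and $o$. To bound this tour up to a constant, it suffices to exhibit a short connected graph containing those points.

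### 3.2 A general model of baskets

In a **$(T,\varphi)$-model**, an adversary fixes the store, the number of orders, their volumes, and a nonempty finite set of *slots* for each order. It also fixes distributions $p_1,\dots,p_T$ on $V$ and a topic $\tau(s)$ for each slot $s$. The locations $x=(x_s)$ of all slots have the law
$$\Pr[x]=g(x)\prod_s p_{\tau(s)}(x_s),$$
where $g>0$ changes by a factor of at most $\varphi\ge1$ when one coordinate changes. An order is the set of locations of its slots. The algorithm is not told $T$, $\varphi$, $g$, the distributions, or the topics.

For $\varphi=1$, the slots are independent given their topics. If sizes and topics are themselves random, we condition on them. Thus mixtures of customer types and latent Dirichlet allocation [5] are covered. Larger $\varphi$ allows bounded personal preferences and bounded interactions, also between different orders.

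Comparing against a solution that may split orders loses a polynomial factor even when $T=\varphi=1$. Take a unit star with $N\ge k$ leaves and enough uniform two-item orders that every pair occurs. With splitting, tours of length $O(N/k)$ suffice. Without it, a tour through $s$ leaves serves fewer than $s^2$ distinct pairs, so the optimum is $\Omega(N/\sqrt k)$.

## 4 ALGORITHMS

The algorithm takes a guess $G=2^\gamma$, with $\gamma$ an integer, for the total length available. Set $\lambda_0=\gamma-\log(8n)$ and $\rho_0=2^{\lambda_0}/n$.

The *levels* are the integers in $I=\{\lambda_0,\dots,\gamma\}$. The *scales* are the powers of two in $[\rho_0,G]$, and there are $M=2\log n+4$ of them. Let $\beta$ be the least power of two with $\beta\ge10M$.

**The linear program.** For each scale $\rho$ and level $i$, the variables $y^{\rho,i}_e\ge0$ describe a fractional tree of length $2^i$. For each ordered location $v$, the variable $z^{\rho,i}_v\ge0$ is the extent to which $v$ uses that tree. Writing $\partial U$ for the edges leaving $U$, the constraints are
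$$\sum_e d_e\,y^{\rho,i}_e\le2^i,\qquad \sum_{i\in I}z_v^{\rho,i}=1,$$
$$y^{\rho,i}(\partial U)\ge z_v^{\rho,i}\quad\text{whenever } B(v,\rho)\subseteq U\subseteq V\setminus\{o\}.$$
The *rank* of $v$ is $a_\rho(v)=\sum_i i\,z_v^{\rho,i}$. For $\lambda\le\gamma$, the *excess* of an order is
$$h_\rho(X,\lambda)=\Big(\sum_{v\in X}\big(a_\rho(v)-\lambda\big)_+-(\gamma-\lambda)\Big)_+ .\tag{1}$$
This is jointly convex and piecewise linear in the ranks and $\lambda$. It is also nonincreasing in $\lambda$: if it is positive, then some rank exceeds $\lambda$, so lowering $\lambda$ raises the sum at least as much as it raises $\gamma-\lambda$. The LP objectives are given in Section 4.1.

**Rounding to trees.** For each integer $i$, let $R_{\rho,i}$ be the MST of a $4\rho$-net of $\{v:a_\rho(v)\le i\}$.

**Packing orders into batches.** The procedure PACK receives a level $\lambda$ and a collection of orders with $\mathrm{mst}(X)\le L:=2^\lambda$. It uses only the scales $\rho\le L$. Define
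$$b_\rho(v)=\big(\lceil a_\rho(v)\rceil-\lambda-2\big)_+,\qquad R_\rho^b=R_{\rho,\lambda+b+2},$$
$$\mathrm{pen}(X)=\sum_{\rho\le L}\rho\,h_\rho(X,\lambda),\qquad A=\min(\beta L,G).$$
Each $v$ is within $4\rho$ of $R_\rho^{b_\rho(v)}$. Call $X$ *regular* at scale $\rho$ if $\sum_{v\in X}b_\rho(v)\le\gamma-\lambda$. Since $b_\rho(v)\ge1$ implies $a_\rho(v)-\lambda\ge b_\rho(v)+1$, we have
$$X\text{ irregular at }\rho\ \Longrightarrow\ h_\rho(X,\lambda)\ge\big|\{v\in X:b_\rho(v)\ge1\}\big|\ge1.\tag{2}$$
The procedure has four steps.

1. Put all orders with $\mathrm{pen}(X)\ge L$ in one special class. By (2), every other order is regular at scale $L$. Let $\rho(X)$ be the smallest scale at which it is regular.
2. Consider such an order, with $\rho=\rho(X)$. Call $v\in X$ *remote* if $2^{b_\rho(v)}>\beta$, and let $j$ be the number of remote locations. For a remote $v$ with $b=b_\rho(v)$, cut a fixed Euler tour of the doubled tree $R^b_\rho$ into $j2^b/\beta$ equal arcs. Record $b$ and the arc containing the first visit to a tree vertex nearest to $v$.
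3. The *signature* of $X$ consists of $\rho$ and the multiset of its $j$ records. Orders with the same signature form a class.
4. Give each order the charge $\min(\mathrm{pen}(X),L)$. Cut each class into lists of charge at most $2A$, all but one of charge at least $A$. Merge the lists into batches, $\beta L/A$ at a time.

### 4.1 The two objectives

Let $\Delta$ be the largest distance from $o$ to an ordered location. We assume $\Delta>0$.

**Max objective.** Let $k'$ be $k$ rounded up to a power of two. Try each power of two $L=2^\lambda$ in $[\Delta,2n\Delta]$ that is at least $\max_X\mathrm{mst}(X)$, and set $G=4k'L$. Minimize $\sum_X\mathrm{pen}(X)$ subject to the LP constraints. Run PACK and deal the batches to the $k$ pickers in turn. Return the best solution found, including the one that gives all orders to a single picker.

**Capacitated sum objective.** Let $\hat q_X$ be $\max(q_X,1/n)$ rounded up to a power of two. Try each power of two $G$ in $[\Delta,2n^2\Delta]$. Add variables $\lambda_X\in[\lambda_0,\gamma]$ with $\lambda_X\ge\lceil\log\mathrm{mst}(X)\rceil$, and minimize
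$$\sum_X\Big(\hat q_X\,\psi(\lambda_X)+\sum_\rho\rho\,h_\rho(X,\lambda_X)\Big),\tag{3}$$
where $\psi$ interpolates $2^\lambda$ linearly between integers. Round each $\lambda_X$ up and run PACK on the orders of each level. Split a batch of volume $q$ greedily into at most $1+2q$ feasible batches. Return the best solution found, including the one that serves each order separately.

**Computational complexity.** Guesses with an infeasible LP are skipped. Both objectives become linear with auxiliary variables, and minimum cut computations separate the constraints. The algorithms are therefore deterministic and run in polynomial time.

In Section 5 we prove the following.

**THEOREM 4.1.** *In every $(T,\varphi)$-model, with probability at least $1-1/n$, the first algorithm is an $O(T\varphi\log n)$-approximation for the max objective with a depot.*

**THEOREM 4.2.** *In every $(T,\varphi)$-model, with probability at least $1-1/n$, the second algorithm is an $O(T\varphi\log^2n)$-approximation for the capacitated sum objective with a depot.*

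**Starting location.** The main formulation of [13] lets each tour start anywhere. We reduce its max objective to the depot case.

**THEOREM 4.3.** *For the max objective with arbitrary starting locations, there is a deterministic polynomial-time algorithm that, in every $(T,\varphi)$-model, is an $O(T\varphi\log n)$-approximation with probability at least $1-1/n$.*

All hidden constants are absolute.

## 5 THEORETICAL ANALYSIS

We first analyze the rounding and packing steps. These two lemmas hold for every instance.

**LEMMA 5.1.** *For every feasible LP solution, $R_{\rho,i}$ has length at most $40\cdot2^i$.*

**PROOF.** Drop the superscript $\rho$. If $a_\rho(v)\le i$, Jensen's inequality gives $\sum_{i'}2^{(i-i')/2}z_v^{i'}\ge1$. The terms with $i'\ge i+2$ contribute at most $1/2$. Hence
$$y=2\sum_{i'\le i+1}2^{(i-i')/2}\,y^{i'}$$
has $y(\partial U)\ge1$ whenever $B(v,\rho)\subseteq U\subseteq V\setminus\{o\}$ for such a $v$. Its cost is at most $2\sum_{i'\le i+1}2^{(i+i')/2}\le10\cdot2^i$.

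Let $c(t)$ be the number of components obtained by joining net points at distance at most $t$. For $\theta\ge\rho$, take the $\theta$-neighborhoods of the components at threshold $2\theta$. They are disjoint, and each of the $c(2\theta)-1$ that avoid $o$ has $y(\partial U)\ge1$.

Consider an edge $e$ whose endpoints are at distances $f\le f'$ from the net. It crosses at most one of these cuts for $\theta\in[f,f')$, at most two for $\theta\in[f',(f+f'+d_e)/2)$, and none otherwise. Its number of crossings thus integrates to at most $d_e$. Therefore
$$10\cdot2^i\ge\int_\rho^\infty\big(c(2\theta)-1\big)\,d\theta=\frac12\sum_{e\in R_{\rho,i}}(d_e-2\rho)\ge\frac14\,\mathrm{len}(R_{\rho,i}),$$
where the last step uses $d_e>4\rho$. □

**LEMMA 5.2.** *Let $P$ be the sum of $\mathrm{pen}(X)$ over the orders given to* PACK. *It produces at most $4G/L+P/(\beta L)$ batches, each with a tour of length $O(\beta L)$.*

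**PROOF.** We count the signatures at one scale that have $j\ge1$ records. A remote value $b$ has $n_b=j2^b/\beta\ge2j$ arcs. So for $t\le j$, there are at most $(1.5\,n_b)^t/t!$ multisets of $t$ such arcs. By regularity, the number of signatures is at most
$$\frac1{j!}\sum_{\substack{b_1,\dots,b_j\ge1\\ b_1+\dots+b_j\le\gamma-\lambda}}\ \prod_{r=1}^j\frac{1.5\,j\,2^{b_r}}{\beta}\ \le\ \Big(\frac5\beta\Big)^jM^{j-1}\cdot\frac{2G}{L}.$$
Here we used $j^j/j!\le e^j$, allowed $M$ choices for each of $b_1,\dots,b_{j-1}$, and summed a geometric series in $b_j$.

Now sum over $j$ and add the signature with $j=0$. Each scale has at most $1+20G/(\beta L)\le21G/A$ signatures. There are thus at most $(22MG+P)/A$ lists and at most $1+(22MG+P)/(\beta L)$ batches, which gives the stated count.

For the lengths, note that $R^b_\rho$ has length at most $160\cdot2^bL$ by Lemma 5.1. The *hub* $\bigcup_{\rho\le L}R^0_\rho$ is connected, contains $o$, and has length $O(ML)$. It suffices to connect each list to the hub at cost $O(A)$. For the special class this is immediate, since each of its orders has charge $L\ge\mathrm{mst}(X)$.

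For a list with a signature at scale $\rho$, build a connected *zone* from three parts:

* the trees $R^b_\rho$ with $2^b\le A/L$, of total length $O(A)$;
* the $j$ recorded arcs, of total length at most $320\beta L$;
* the MST of one order in the list and $o$, with $j$ edges of length at most $4\rho$ joining it to those arcs.

If $j\ge1$, regularity forces $G/L>\beta$, so $A=\beta L$. Also $j\le M$ and $\rho\le L$. Hence the zone has length $O(A)$. Every location of every order in the list is within $4\rho$ of it.

For $v\in X$, let $\sigma(v)$ be the smallest scale $\sigma$ such that $b_\sigma(v)=0$ or $\sigma=\rho$. Then $v$ is within $4\sigma(v)$ of the hub or the zone. The locations with $\sigma(v)=\rho_0$ cost at most $4n\rho_0\le4L$ for the entire list.

For any other $v$, the order $X$ is irregular at scale $\sigma(v)/2$, and $b_{\sigma(v)/2}(v)\ge1$. By (2), these locations of $X$ cost at most $8\,\mathrm{pen}(X)$ in total. Summing over the list gives at most $16A$. □

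It remains to show that the LP has a cheap solution. The next lemma, used only in the analysis, splits any distribution into parts. Each part lies near one tree, and no much shorter tour comes close to much of it.

**LEMMA 5.3.** *Let $p$ be a distribution on $V$ and let $\rho>0$. There are trees $F_1,\dots,F_r$ containing $o$, distributions $\mu_1,\dots,\mu_r$, and weights $\alpha_t>0$ with $p=p|_{B(o,\rho)}+\sum_t\alpha_t\mu_t$, such that:*

*(a) if $t'\le t$, every point in the support of $\mu_t$ is within $\rho$ of $F_{t'}$;*

*(b) every tour $Z$ satisfies $\mu_t(N_{\rho/4}(Z))\le2\,\mathrm{len}(Z)/\mathrm{len}(F_t)$.*

**PROOF.** Start with the part of $p$ outside $B(o,\rho)$. While some mass remains, let $F_t$ be the MST of a $\rho$-net of its support, rooted at $o$. Let $\mu_t$ give each non-root vertex a probability proportional to the length of its parent edge. Subtract the largest multiple of $\mu_t$ that leaves the mass nonnegative. The support shrinks in every step, which gives termination and (a).

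For (b), let $C$ be the set of net points in $N_{\rho/4}(Z)$; it contains $o$. Map each point of $C$ to a nearest vertex of $Z$. The images of distinct points are more than $\rho/2$ apart, so distances in $C$ are at most twice the distances between images. Hence $C$ has a spanning path of length at most $2\,\mathrm{len}(Z)$.

Deleting the parent edges of $C\setminus\{o\}$ from $F_t$ and adding this path leaves the net connected. Since $F_t$ is minimum, the deleted edges have total length at most $2\,\mathrm{len}(Z)$. □

Optimal tours are chosen after the orders are drawn, so part (b) cannot be applied to them directly. We pay for this by the cost of guessing a tour to accuracy $\rho/4$.

**LEMMA 5.4.** *For each level $\ell$ and scale $\rho\le2^\ell$, there is a random set $D(\ell,\rho)\subseteq V$, independent of the orders, with the following property. For every tour $Z$ of length at most $2^\ell$, the numbers*
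$$H_\rho(Z,\ell)=-\log\Pr\big[Z\subseteq D(\ell,\rho)\subseteq N_{\rho/4}(Z)\big]$$
*satisfy $\sum_{\rho\le2^\ell}\rho\,H_\rho(Z,\ell)=O(2^\ell\log n)$.*

**PROOF.** Consider the binary tree of dyadic subintervals of $[0,2^\ell)$ of length at least $\rho/32$. The root is alive and holds the point $o$. Each child $J$ of an alive interval is alive with probability $1/2$. If alive, it picks a point $w_J$ uniformly from the ball of radius $8|J|$ around its parent's point. Let $D(\ell,\rho)$ be the union of the balls $B(w_J,3|J|)$ over the alive leaves.

Traverse $Z$ from $o$ at unit speed. Call $J$ *used* if some vertex $v_J$ is first visited during $J$, taking $v_J=o$ for the root. Suppose exactly the used intervals are alive, and $d(w_J,v_J)\le2|J|$ for each of them. Then $Z\subseteq D(\ell,\rho)\subseteq N_{5\rho/32}(Z)$, as required.

If the parent $J'$ of a used interval $J$ meets this distance condition, then $d(w_{J'},v_J)\le6|J|$. Thus
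$$B(v_J,2|J|)\subseteq B(w_{J'},8|J|)\subseteq B(v_J,14|J|).$$
Charge the two coin flips below each used non-leaf interval to one of its used children. Then $H_\rho(Z,\ell)$ is at most the sum of
$$c_J=2+\log\frac{|B(v_J,14|J|)|}{|B(v_J,2|J|)|}$$
over the used non-root intervals with $|J|\ge\rho/32$. Consequently, with $J$ ranging over those of length at least $\rho_0/32$,
$$\sum_\rho\rho\,H_\rho(Z,\ell)\le64\sum_J|J|\,c_J=64\int_0^{2^\ell}\sum_{J\ni t}c_J\,dt.$$
The intervals containing a fixed $t$ form a chain of $O(\log n)$ members. If $v$ is visited during the smallest one, then every member has $c_J\le2+\log\big(|B(v,16|J|)|/|B(v,|J|)|\big)$. These logarithms telescope to at most $4\log n$. □

We set $H_\rho(Z,\ell)=0$ for $\rho>2^\ell$.

We now construct an LP solution. Fix $G$ and let $K=4T\varphi$. A *plan* assigns all orders to tours $Z_1,Z_2,\dots$ that serve them, and gives the tours levels $\ell_i\in I$ with
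$$2^{\ell_i}\ge K\,\mathrm{len}(Z_i),\qquad\sum_i2^{\ell_i}\le G/4.$$
Write $\ell(X)$ for the level of the tour serving $X$. Note that $2^{\ell(X)}\ge\mathrm{mst}(X)$.

Apply Lemma 5.3 to every topic at every scale $\rho$. For a level $i<\gamma$, take from each topic its first tree of length at most $2^i/T$, if there is one. Let $F^*_{\rho,i}$ be the union of these trees and $\{o\}$. Let $a^*_\rho(v)$ be the least level $i<\gamma$ with $v\in N_\rho(F^*_{\rho,i})$, or $\gamma$ if there is none.

If a plan exists, these are the ranks of a feasible LP solution: use $F^*_{\rho,i}$ for $y^{\rho,i}$ when $i<\gamma$, and the union of the plan's tours for $y^{\rho,\gamma}$. Let $h^*_\rho$ be the excess (1) under these ranks. The following lemma is the core of the analysis.

**LEMMA 5.5.** *Fix $G$, a scale $\rho$, a number $\delta\in(0,1)$, and an integer $t_X\le\gamma$ for each order, all before the locations are drawn. With probability at least $1-\delta$, every plan satisfies*
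$$\sum_Xh^*_\rho\big(X,\max(\ell(X),t_X)\big)\le E_\rho+\big|\{X:\ell(X)>t_X\}\big|,$$
*where $E_\rho=2\sum_iH_\rho(Z_i,\ell_i)+2\log^2(2G/\rho)+2\log(1/\delta)$.*

**PROOF.** *Labels.* Given $x$, each slot $s$ independently picks one term in the decomposition of its topic, with probability proportional to that term's mass at $x_s$. Call this term its *label*.

If the label is $\alpha_t\mu_t$, write $\nu_s=\mu_t$ and
$$u_s=\max\big(\lambda_0,\lceil\log(T\,\mathrm{len}(F_t))\rceil\big).$$
If it is the term on $B(o,\rho)$, let $\nu_s$ be that term normalized, and let $u_s=\lambda_0$. Lemma 5.3(a) gives $a^*_\rho(x_s)\le u_s$. Therefore
$$h^*_\rho(X,\lambda)\le\hat h(X,\lambda):=\Big(\sum_{s\text{ slot of }X}(u_s-\lambda)_+-(\gamma-\lambda)\Big)_+ .$$
The function $\hat h$ depends only on the labels. It is nonincreasing in $\lambda\le\gamma$ and integral at integers. Let $\mathcal B=\{X:\hat h(X,t_X)>0\}$.

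Given all labels, the law of $x$ is proportional to $g(x)\prod_s\nu_s(x_s)$. If we also fix the locations outside a set $S$ of slots, then $g$ varies by a factor of at most $\varphi^{|S|}$. So for any sets $C_s\subseteq V$,
$$\Pr[x_s\in C_s\text{ for all }s\in S\mid\text{labels}]\le\prod_{s\in S}\varphi\,\nu_s(C_s).\tag{4}$$

*Guessed tours.* The *profile* of a plan is the multiset of its levels with $2^{\ell_i}\ge\rho$. At most $\log(2G/\rho)$ different levels occur in it, each at most $G/(4\rho)$ times. So there are at most $2^{\log^2(2G/\rho)}$ possible profiles.

Fix one profile, and draw independent sets $D_i\sim D(\ell_i,\rho)$. Replace $D_i$ by $\emptyset$ unless it lies in $N_{\rho/4}(Z)$ for some tour $Z$ with $K\,\mathrm{len}(Z)\le2^{\ell_i}$. If $u_s>\ell_i$, the tree in the label of $s$ has length greater than $2^{u_s}/(2T)$. Lemma 5.3(b) then gives
$$\varphi\,\nu_s(D_i)\le2^{\ell_i-u_s}.\tag{5}$$
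Define
$$Y_X=\sum_{i:\ \hat h(X,\ell_i)>0}2^{\hat h(X,\ell_i)}\cdot\mathbf 1\big[x_s\in D_i\text{ for every slot $s$ of $X$ with }u_s>\ell_i\big].$$
For the $i$th summand, the coefficient times the product of the bounds (5) is exactly $2^{\ell_i}/G$. These numbers sum to at most $1/4$. Different orders have disjoint slots, so expanding the product below and applying (4) to each term yields
$$\mathbb E\Big[\prod_{X\in\mathcal B}(1+Y_X)\ \Big|\ \text{labels},(D_i)\Big]\le(5/4)^{|\mathcal B|}\le2^{|\mathcal B|/2}.$$
Hence $Q=2^{-|\mathcal B|/2}\,\mathbb E_{(D_i)}\prod_{X\in\mathcal B}(1+Y_X)$, a function of the locations and labels, has mean at most 1. By Markov's inequality and a union bound, with probability at least $1-\delta$ every profile has
$$\log Q\le\log^2(2G/\rho)+\log(1/\delta).\tag{6}$$

*Actual tours.* Assume (6), take any plan, and let $W=\sum_{X\in\mathcal B}\hat h(X,\ell(X))$. A tour with $2^{\ell_i}<\rho$ stays inside $B(o,\rho)$, so its orders contribute nothing to $W$.

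With probability $2^{-\sum_iH_\rho(Z_i,\ell_i)}$, the guesses satisfy $Z_i\subseteq D_i\subseteq N_{\rho/4}(Z_i)$ for all the other tours. In that case no guess is discarded, and $1+Y_X\ge2^{\hat h(X,\ell(X))}$ for every $X$. Thus
$$\log Q\ge W-|\mathcal B|/2-\sum_iH_\rho(Z_i,\ell_i).$$
Together with (6), this gives $2W\le E_\rho+|\mathcal B|$.

An order in $\mathcal B$ with $\ell(X)\le t_X$ contributes at least 1 to $W$. So $|\mathcal B|\le W+|\{X:\ell(X)>t_X\}|$, and therefore $W\le E_\rho+|\{X:\ell(X)>t_X\}|$. Finally, $\hat h(X,\max(\ell(X),t_X))$ vanishes outside $\mathcal B$ and is at most $\hat h(X,\ell(X))$ on $\mathcal B$. □

By Lemma 5.4, and since $\sum_\rho\rho\log^2(2G/\rho)=O(G)$, every plan and every $L\le G$ satisfy
$$\sum_{\rho\le L}\rho\,E_\rho=O\big(G\log n+L\log(1/\delta)\big).\tag{7}$$

**LEMMA 5.6.** *Fix $D>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the following holds. If $k$ tours of length at most $D$ can serve the orders, then the first algorithm returns tours of length $O\big(T\varphi D\,(\log n+\frac1k\log\frac1\delta)\big)$.*

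**PROOF.** Let $L=2^\lambda$ be $KD$ rounded up to a power of two, and let $G=4k'L$. Apply Lemma 5.5 at every scale $\rho\le L$, with all $t_X=\lambda$ and failure probability $\delta/M$.

Suppose the $k$ tours exist. If $L>2n\Delta$, the single-picker solution has length less than $L$. Otherwise the algorithm tries $L$, and the tours form a plan with all levels equal to $\lambda$. By (7), the LP optimum is $P=O(kL\log n+L\log(1/\delta))$. By Lemma 5.2, each picker receives $O(1+P/(k\beta L))$ batches and walks $O(\beta L+P/k)$. □

**PROOF OF THEOREM 4.1.** The optimum lies in $[2\Delta,2n\Delta]$, and $\Delta$ has at most $n$ possible values. So the optimum, rounded up to a power of two, belongs to a fixed set of $O(n\log n)$ numbers. Apply Lemma 5.6 to each of them with $\delta=n^{-O(1)}$. □

**PROOF OF THEOREM 4.2.** Let $G$ be $16K\cdot\mathrm{OPT}$ rounded up to a power of two. Since $\mathrm{OPT}\in[2\Delta,2n^2\Delta]$, this belongs to a fixed set of $O(n\log n)$ numbers. Apply Lemma 5.5 for each of them and each pair of scales $\theta\le\rho$, with
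$$t_X=\min\big(\gamma,\log(\theta/\hat q_X)\big),\qquad\delta=n^{-O(1)}.$$
Assume that all these applications succeed. If $G>2n^2\Delta$, serving the orders separately costs less than $G$. So assume the algorithm tries $G$.

Give each optimal tour $Z_i$ the least level $\ell_i$ with $2^{\ell_i}\ge K\,\mathrm{len}(Z_i)$. This is a plan, because $\sum_i2^{\ell_i}\le n2^{\lambda_0}+2K\cdot\mathrm{OPT}\le G/4$. Each tour has rounded volume at most 3, so $\sum_X\hat q_X2^{\ell(X)}\le G$.

Let $m_\theta$ count the orders with $\hat q_X2^{\ell(X)}>\theta$. Then $\sum_\theta\theta\,m_\theta\le G$, and for each pair $\theta\le\rho$, Lemma 5.5 gives
$$\sum_Xh^*_\rho\big(X,\max(\ell(X),t_X)\big)\le E_\rho+m_\theta.\tag{8}$$
In particular, at most $E_\rho+2m_\theta$ orders have $h^*_\rho(X,t_X)>0$.

Let $\lambda_X$ be the least level $\lambda\ge\ell(X)$ such that $h^*_\rho(X,\lambda)=0$ for all scales $\rho>\hat q_X2^\lambda$. It exists because $h^*_\rho(X,\gamma)=0$. We bound the two parts of (3) for this choice.

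If $h^*_\rho(X,\lambda_X)>0$, then $2^{\lambda_X}\ge\rho/\hat q_X$. So monotonicity, (8) with $\theta=\rho$, and (7) give
$$\sum_X\sum_\rho\rho\,h^*_\rho(X,\lambda_X)\le\sum_\rho\rho\,(E_\rho+m_\rho)=O(G\log n).$$
If $\lambda_X>\ell(X)$, then $\theta=\hat q_X2^{\lambda_X-1}$ is a scale, and $h^*_\rho(X,\lambda_X-1)>0$ for some $\rho>\theta$. For this pair, $t_X=\lambda_X-1$. Hence
$$\sum_X\hat q_X2^{\lambda_X}\le G+2\sum_\rho\sum_{\theta\le\rho}\theta\,(E_\rho+2m_\theta)=O(G\log n).$$

The LP optimum is therefore $O(G\log n)$. Rounding the levels of an optimal LP solution up at most doubles (3). Let $P_\lambda$ and $q_\lambda$ be the total penalty and volume of the orders that the algorithm places at level $\lambda$. By Lemma 5.2, their final tours have total length $O(\beta G+P_\lambda+\beta2^\lambda q_\lambda)$. Summing over the $O(\log n)$ levels gives $O(G\log^2n)$, and $G=O(T\varphi\cdot\mathrm{OPT})$. □

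**PROOF OF THEOREM 4.3.** Tours are now arbitrary closed walks. The case $\mathrm{OPT}=0$ is easy to recognize. Otherwise $\mathrm{OPT}\in[d(v,w),n\,d(v,w)]$ for some $v\ne w$. So we can try all $O(n^2\log n)$ candidates for $D$, the optimum rounded up to a power of two. We discard a candidate if some order has diameter greater than $D$.

*The reduction.* Join ordered locations at distance at most $D$, and treat each resulting component $C$ separately. Define the metric $d'=\min(d,2D)$ and add a new depot at distance $D$ from every point. For each $c\le k$, run the first algorithm in this metric on the orders of $C$, with $c$ pickers.

Split each picker's locations into *clusters*, the components obtained by joining locations at $d$-distance at most $2D$. Every order lies in one cluster. Splice the doubled $d$-MST of each cluster into an Euler tour of the doubled $d$-MST of $C$. Cut the resulting walk into $c$ equal arcs. Give each cluster, with its orders, to the arc in which its excursion begins. Finally, choose the values $c$ for the components, with sum at most $k$, to minimize the longest tour. A simple dynamic program does this.

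*The depot instances.* Consider the correct $D$. We may assume optimal tours visit only ordered locations, so each lies in one component. Let $c$ of them lie in $C$. Adding the depot makes each of them at most $3D$ long in $d'$. Choose one vertex on each, and let $U$ be the union of the radius-$D$ balls around these vertices. The orders of $C$ are exactly the orders contained in $U$.

For a fixed $U$, condition on which orders are contained in $U$ and on the slots of all other orders. The orders inside $U$ then follow a $(T,\varphi)$-model whose topics are restricted to $U$. There are at most $n^c$ choices of $U$. Apply Lemma 5.6 with length bound $3D$ and $\delta=n^{-c-O(1)}$, and take a union bound over $D$, $c$, and $U$. With probability at least $1-1/n$, every component receives $c$ tours of $d'$-length at most $\Lambda=O(T\varphi D\log n)$.

*Returning to $d$.* From one such tour, delete the depot and the edges of $d$-length greater than $2D$. At most $\Lambda/(2D)$ paths remain, each inside a cluster. The paths of one cluster can be joined by edges of length at most $2D$. So the MSTs of this tour's clusters have total length at most $2\Lambda$.

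The MST of $C$ has length at most $2cD$, since $c-1$ edges of length at most $D$ connect its optimal tours. The spliced walk therefore has length $O(c(\Lambda+D))$. A picker walks one arc, finishes at most one excursion, and returns to her start. This costs $O(\Lambda+D)=O(T\varphi\log n)\cdot\mathrm{OPT}$. □

## 6 CONCLUSIONS

We gave guarantees for both balanced versions of order partitioning in arbitrary metrics, assuming that baskets follow a $(T,\varphi)$-model. For constant $T$ and $\varphi$, the factors are $O(\log n)$ for the longest tour and $O(\log^2n)$ for capacitated batching from a depot, with high probability. The algorithms work directly on the observed orders, and the model enters only in the analysis.

We have not optimized the constants or tested the algorithms on store data. It remains open whether constant factors are possible for fixed $T$ and $\varphi$, and whether a running time exponential in $T$ can remove $T$ from the approximation factor.
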